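# Limits of multiplicative improvement on the least squares slope in a measurement error model

Claude

*Autonomous unpublished manuscript*

## Abstract

In simple linear regression with replicated normal measurement errors, truncation is known to reduce the mean square error (MSE) of the least squares slope estimator uniformly. This paper asks how large such a reduction can be. The competitors are all estimators obtained by multiplying the least squares estimator by a measurable function of the ratio of the between-unit to the within-unit sum of squares.

Suppose that there are $n$ units, each measured a fixed number $r\ge2$ of times. When the latent variables are normal, the largest fraction of the MSE that a dominating estimator of this class can remove is shown to be $\{\rho_r+o(1)\}^n$, where
$$
\rho_r=\frac{e^r\,\Gamma(r)}{2\pi\sqrt{r^r(r-1)^{r-1}}}.
$$
For a known error variance the constant is $\sqrt{e/(2\pi)}$. When the latent variables are fixed, the same upper bound holds, and a dominating estimator is constructed whose maximal gain is at least $\{12^{-1/2}+o(1)\}^n$. In both models, dominating shrinkage and truncation rules gain at most $n^{-n/2}e^{O(n)}$.

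*AMS 2020 subject classifications:* Primary 62C15; secondary 62F10, 62J07.

*Key words and phrases:* Errors-in-variables model, functional relationship, inadmissibility, mean square error, Mellin transform, multivariate calibration, shrinkage estimator, structural relationship.

## 1 Introduction

The least squares (LS) estimator of a slope is attenuated when the regressor is observed with error (Fuller (1987)), and it is also inadmissible. Kubokawa and Robert (1994) improved on the corresponding classical estimator in multivariate calibration, using a connection with the control problem studied by Zaman (1981) and Berger, Berliner and Zaman (1982). Tsukuma (2018) gave a general truncation method for the measurement error model. In his simulations, the MSEs of the LS estimator and its truncated version differ by at most $0.01$.

Andrews and Mikusheva (2026) found similarly small gains for two-stage least squares with many instruments. For multipliers with values in $[0,1]$ and a known covariance, their Proposition 2 bounds the possible gain at the point where the signal vanishes. These results leave open whether the gains are small because of the restriction to shrinkage, or because no larger gain is available.

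This paper studies that question in the model
$$
Y_i=\alpha_0+\beta\gamma_i+\delta_i,\qquad X_{ij}=\gamma_i+\varepsilon_{ij}\qquad(i=1,\dots,n;\ j=1,\dots,r),\tag{1.1}
$$
with independent errors $\delta_i\sim\mathcal N(0,\tau^2)$ and $\varepsilon_{ij}\sim\mathcal N(0,\sigma_x^2)$. In the *functional model* the $\gamma_i$ are unknown constants. In the *structural model* they are a normal sample with unknown mean and variance $\sigma_\xi^2>0$, independent of the errors.

We consider the whole class of multiples of the LS estimator defined by Tsukuma (2018), with no condition on the sign, size or smoothness of the multiplier. Let $G_n^S$ and $G_n^F$ be the suprema, in the structural and functional models, of the relative MSE reduction over all parameter points and all members of the class that dominate the LS estimator. We prove that
$$
\lim_{n\to\infty}(G_n^S)^{1/n}=\rho_r,\qquad
\frac1{\sqrt{12}}\le\liminf_{n\to\infty}(G_n^F)^{1/n}\le\limsup_{n\to\infty}(G_n^F)^{1/n}\le\rho_r.\tag{1.2}
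$$
The symbol $r=\infty$ will stand for the known variance case. Numerically,
$$
\rho_2=\frac{e^2}{4\pi}\approx0.588,\qquad \rho_3\approx0.615,\qquad \rho_\infty=\sqrt{\frac e{2\pi}}\approx0.658,
$$
and Stirling's inequalities give $1/\pi\le\rho_r^2<1/2$ for every $r$.

Thus no member of the class improves appreciably and uniformly on the LS estimator in large samples. Shrinkage is nevertheless far from optimal, since its gain is at most $n^{-n/2}e^{O(n)}$. The exact constant in the functional model is not determined here, and estimators that are nonlinear in the responses are not treated.

Section 2 expresses domination through an integral transform of the multiplier. Section 3 obtains the exact rate in the structural model, where one product of gamma functions yields both the bound and the estimator. Section 4 deals with the functional model, and Section 5 contains remarks on related problems.

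## 2 Reduction of the problem

### 2.1 Canonical model and the class of estimators

Put $p=n-1\ge3$, $m=n(r-1)$ and $\sigma^2=\sigma_x^2/r$. An orthogonal transformation of (1.1) gives, conditionally on the latent variables, independent statistics
$$
Z\sim\mathcal N_p(\beta\xi,\tau^2I_p),\qquad U\sim\mathcal N_p(\xi,\sigma^2I_p),\qquad S\sim\sigma^2\chi^2_m
$$
(Tsukuma (2018, Section 2.1)). With $W=\|U\|^2$, the LS estimator is $\hat\beta^{LS}=U^tZ/W$. In the functional model we write $\lambda=\|\xi\|^2/(2\sigma^2)>0$. In the structural model $\xi\sim\mathcal N_p(0,\sigma_\xi^2I_p)$, and we write
$$
s=\frac{\sigma^2}{\sigma^2+\sigma_\xi^2}\in(0,1).
$$

Let $T=W/S$ if $r<\infty$, and $T=W/(2\sigma^2)$ in the known variance case. The class under study is
$$
\hat\beta_f=\{1-f(T)\}\hat\beta^{LS},\tag{2.1}
$$
where $f$ is any measurable real function. The *gain* at a parameter point is
$$
G(f)=1-{\rm MSE}(\hat\beta_f)/{\rm MSE}(\hat\beta^{LS}).
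$$
We say that $\hat\beta_f$ *dominates* $\hat\beta^{LS}$ if $G(f)\ge0$ everywhere.

Integration over $Z$ gives ${\rm MSE}(\hat\beta_f)=(\tau^2/\sigma^2)R_0(f)+\beta^2R_1(f)$, where
$$
R_0(f)=E\Big[\frac{\sigma^2\{1-f(T)\}^2}{W}\Big],\qquad
R_1(f)=E\Big[\Big(\{1-f(T)\}\frac{U^t\xi}{W}-1\Big)^2\Big].
$$
Put $\Delta_i=R_i(0)-R_i(f)$, with a superscript $S$ or $F$ for the model. The gain is a weighted average of $\Delta_0/R_0(0)$ and $\Delta_1/R_1(0)$. The extreme weights correspond to $\beta=0$ and $|\beta|\to\infty$. Domination is therefore equivalent to $\Delta_0\ge0$ and $\Delta_1\ge0$ everywhere.

### 2.2 Auxiliary lemmas

The lemmas of this subsection hold for any number $m$ of degrees of freedom. Let
$$
a=p/2,\qquad d=a-1,\qquad b=m/2,\qquad c=d+b.
$$
Denote by $V_x$ independent gamma variables with shape $x$ and unit scale, and by $(x)_k$ the rising factorial. The Mellin transform of $g$ is $\hat g(z)=\int_0^\infty g(t)t^{z-1}dt$. Define $\nu$ and $N$ by
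$$
\begin{array}{llll}
r<\infty:&\nu(t)=(1+t)^{-c}/B(d,b),&\hat\nu(z)=\Gamma(z)\Gamma(c-z)/N,&N=\Gamma(d)\Gamma(b),\\[3pt]
r=\infty:&\nu(t)=e^{-t}/\Gamma(d),&\hat\nu(z)=\Gamma(z)/N,&N=\Gamma(d),
\end{array}
$$
and put
$$
L_f(s)=\int_0^\infty f(t)t^{d-1}\nu(st)\,dt,\qquad \|f\|^2=\nu(0)\int_0^\infty f(t)^2t^{d-1}dt .
$$
We abbreviate $L=L_f$ and $Q=L_{f^2}$, and write $\|tf\|$ for the norm of $t\mapsto tf(t)$. If $Q$ is finite on $(0,1)$, then $L$ and $Q$ are smooth on $(0,\infty)$ and $Q'\le0$.

**Lemma 2.1.** *In the structural model, $R_0(0)=s/(2d)$ and $s/(2d)\le R_1(0)\le s$. The MSE of $\hat\beta_f$ is everywhere finite if and only if $Q$ is finite on $(0,1)$, and then*
$$
\begin{aligned}
\Delta_0^S(s)&=\frac{s^{d+1}}{2d}\{2L-Q\},\\
\Delta_1^S(s)&=\frac{(1-s)s^{d+1}}{2d}\{2L+4sL'-Q+2(1-s)Q'\}.
\end{aligned}\tag{2.2}
$$

**Proof.** We may write $W/\sigma^2=2V_{d+1}/s$ and $sT=V_{d+1}/V_b$, with $V_b$ replaced by $1$ if $r=\infty$. The densities of $V_d/V_b$ and $V_{d+1}/V_b$ are $t^{d-1}\nu(t)$ and $-t^d\nu'(t)/d$. Hence
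$$
E[\sigma^2f(T)/W]=\frac{s^{d+1}}{2d}L_f(s),\qquad E[f(T)]=-\frac{s^{d+1}}dL_f'(s).\tag{2.3}
$$
Given $(U,S)$, the law of $\xi$ is $\mathcal N_p((1-s)U,(1-s)\sigma^2I_p)$. Therefore
$$
R_1(f)=E[\{s+(1-s)f(T)\}^2]+(1-s)R_0(f).
$$
The assertions follow from (2.3) applied to $1$, $f$ and $f^2$, since $L_1(s)=s^{-d}$ and $2d\ge1$. ∎

**Lemma 2.2.** *If $\hat\beta_f$ dominates $\hat\beta^{LS}$ in the structural model, then $s^{1/2}L(s)$ is nonnegative and nondecreasing on $(0,1]$, and*
$$
\|f\|^2\le4L(1/2),\qquad G(f)\le s^d\{2L(s)+4s|L'(s)|\}.\tag{2.4}
$$

**Proof.** By (2.2), $2L\ge Q\ge0$ and $2L+4sL'\ge-2(1-s)Q'\ge0$. This proves the first assertion. For $s\le1/2$ it also gives
$$
-Q'\le2L+4sL'\le4(sL)'.
$$
Integrating and using monotone convergence, we get
$$
\|f\|^2=Q(0+)\le Q(1/2)+2L(1/2)\le4L(1/2).
$$
The bound on $G(f)$ follows from (2.2) and $R_i(0)\ge s/(2d)$. ∎

Domination in the functional model implies domination in the structural model, by integration over $\xi$. The functional risks depend on the Taylor coefficients
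$$
\ell_k=(-1)^kL^{(k)}(1)/k!,\qquad q_k=(-1)^kQ^{(k)}(1)/k!.
$$
Put $w_k=k!/\{2d\,(a)_k\}$ and $P_\lambda(k)=e^{-\lambda}\lambda^k/k!$.

**Lemma 2.3.** *If $\|f\|<\infty$, then*
$$
\begin{aligned}
\Delta_0^F(\lambda)&=\sum_{k\ge0}P_\lambda(k)\,w_k\{2\ell_k-q_k\},\\
\Delta_1^F(\lambda)&=2\lambda\sum_{k\ge0}P_\lambda(k)\frac{w_k}{k+a}\big\{(2k+1)\ell_k-2(k+1)\ell_{k+1}-(k+\tfrac12)q_k\big\}.
\end{aligned}\tag{2.5}
$$
*Moreover, $w_k|\ell_k|\le\|f\|$ and $0\le w_kq_k\le\|f\|^2$. If $r<\infty$, then*
$$
(k+1)^2q_k\le4\{\|f\|^2+c(c+1)\|tf\|^2\}.\tag{2.6}
$$

**Proof.** Differentiation gives $q_k=\nu(0)\int_0^\infty f^2t^{d-1}\pi_k(t)\,dt$, where
$$
\pi_k(t)=\frac{(c)_k}{k!}\frac{t^k}{(1+t)^{c+k}}\quad(r<\infty),\qquad \pi_k(t)=P_t(k)\quad(r=\infty).
$$
These are probabilities in $k$, so $0\le q_k\le\|f\|^2$. For $r<\infty$ we have $\sum_kk(k-1)\pi_k(t)=c(c+1)t^2$. Since $(k+1)^2\le4\{1+k(k-1)\}$, this proves (2.6).

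Take $\sigma=1$, and let $E_k$ denote expectation when $W\sim\chi^2_{p+2k}$, independently of $S$. The calculation leading to (2.3) gives
$$
E_k[f(T)/W]=w_k\ell_k,\qquad E_k[f(T)]=(p+2k)w_{k+1}\ell_{k+1},
$$
and likewise for $f^2$. Since $w_k\le1$ and $E_k[1/W]\le1$, the Cauchy–Schwarz inequality yields $w_k|\ell_k|\le\|f\|$.

For integrable expressions, Tsukuma (2018, Lemma 2.1 and Appendix A) proved that
$$
\begin{aligned}
E\Big[g(T)\frac{U^t\xi}W\Big]&=\sum_k\frac{2\lambda}{p+2k}P_\lambda(k)E_k[g(T)],\\
E\Big[g(T)\frac{(U^t\xi)^2}{W^2}\Big]&=\sum_k\frac{2\lambda(1+2k)}{p+2k}P_\lambda(k)E_k[g(T)/W].
\end{aligned}
$$
Use these with $g=f$ and $g=2f-f^2$, respectively, and note that $w_{k+1}=w_k(k+1)/(k+a)$. This gives the second line of (2.5). The first line is the Poisson mixture representation of $W$. ∎

The function $s^{d/2}L_f(s)$ is a multiplicative convolution with the kernel $t^{d/2}\nu(t)\in L^1(dt/t)$. If $\|f\|<\infty$, it therefore belongs to $L^2(ds/s)$, and Plancherel's theorem gives
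$$
\hat L_f(z)=\hat\nu(z)\Phi(z)\quad(\operatorname{Re}z=d/2),\qquad
\|f\|^2=\frac{\nu(0)}{2\pi}\int|\Phi(d/2+i\omega)|^2d\omega,\tag{2.7}
$$
where $\Phi(z)=\hat f(d-z)$. Our estimators will be defined by prescribing $\Phi$.

**Lemma 2.4.** *Let $\Phi$ be analytic on the strip $d/2-1\le\operatorname{Re}z\le d/2$, real for real $z$, and $O(1/|z|)$ there. Then*
$$
f(t)=\frac1{2\pi i}\int_{\operatorname{Re}z=d/2}\Phi(z)t^{z-d}dz,\tag{2.8}
$$
*understood as a limit in the norm $\|\cdot\|$, is real and satisfies (2.7). In addition,*
$$
\|tf\|^2=\frac{\nu(0)}{2\pi}\int|\Phi(d/2-1+i\omega)|^2d\omega .
$$

**Proof.** By Cauchy's theorem, the integrals over the two boundary lines, truncated at heights $\pm R$, differ by a quantity tending to zero for each $t$ as $R\to\infty$. The two lines thus define the same function. Apply Plancherel's theorem on each line. ∎

## 3 MSE reduction in the structural model

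### 3.1 Preliminaries

Let $\mathcal A=\{d/2,\ d/2+b\}$ if $r<\infty$ and $\mathcal A=\{d/2\}$ if $r=\infty$. Then
$$
|\hat\nu(d/2+i\omega)|=N^{-1}\prod_{\alpha\in\mathcal A}|\Gamma(\alpha+i\omega)|.
$$
We need a function that has modulus one on the imaginary axis, is close to one near the origin, and nearly cancels $|\hat\nu|$ on the opposite side of a strip.

Fix a positive integer $J$, and let $h$ be $d/2-1$ or $d/2$. With $x_{\alpha,l}=\alpha+(2l-1)h$ and $x_\alpha=x_{\alpha,J+1}$, define
$$
\Pi(z)=\prod_{\alpha\in\mathcal A}\prod_{l=1}^Jx_{\alpha,l}^{-2z}\frac{\Gamma(x_{\alpha,l}+z)}{\Gamma(x_{\alpha,l}-z)},\qquad
K(z)=\frac1{\Pi(z)}\prod_{\alpha\in\mathcal A}\frac{x_\alpha^{z}\,\Gamma(x_\alpha-z)}{\Gamma(x_\alpha)}.
$$
Both are analytic on $0\le\operatorname{Re}z\le h$, and by Stirling's formula they grow at most polynomially there. Put
$$
\vartheta=\frac1{N\sqrt{\nu(0)}}\prod_{\alpha\in\mathcal A}\frac{\Gamma(\alpha+2Jh)}{\prod_{l=1}^Jx_{\alpha,l}^{2h}},\qquad
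\vartheta_*=\frac1{N\sqrt{\nu(0)}}\prod_{\alpha\in\mathcal A}\frac{\Gamma(x_\alpha)\,x_\alpha^{-h}}{\prod_{l=1}^Jx_{\alpha,l}^{2h}}.
$$
From now on, $n\to\infty$ with $r$ and $J$ fixed. Constants $C$ may change from line to line, but do not depend on $n$, $f$ or the parameters.

**Lemma 3.1.** *The following hold for real $\omega$.*

(i) *$|\Pi(i\omega)|=1$ and $|\Pi(h+i\omega)\hat\nu(d/2+i\omega)|\le\sqrt{\nu(0)}\,\vartheta$.*

(ii) *$|K(i\omega)|\le1$ and $|K(h+i\omega)|=|\hat\nu(d/2+i\omega)|/\{\sqrt{\nu(0)}\,\vartheta_*\}$. Also $K(z)\to1$ for each fixed $z$.*

(iii) *If $j=\lceil\sqrt d\,\rceil$ and $n$ is large, then $|\Pi(j+i\omega)|\ge(1+\omega^2/d^2)/2$.*

(iv) *$\lim_{J\to\infty}\lim_{n\to\infty}\vartheta^{1/d}=\lim_{J\to\infty}\lim_{n\to\infty}\vartheta_*^{1/d}=\rho_r$.*

**Proof.** Since $x_{\alpha,l}+h=\alpha+2lh$ and $x_{\alpha,l}-h=\alpha+2(l-1)h$, the moduli telescope:
$$
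\prod_{l=1}^J\left|\frac{\Gamma(x_{\alpha,l}+h+i\omega)}{\Gamma(x_{\alpha,l}-h-i\omega)}\right|=\left|\frac{\Gamma(\alpha+2Jh+i\omega)}{\Gamma(\alpha+i\omega)}\right|.
$$
Parts (i) and (ii) follow from this identity, from $|\Gamma(x+i\omega)|\le\Gamma(x)$, and from $\Gamma(x+z)/\{x^z\Gamma(x)\}\to1$ as $x\to\infty$.

For (iii), observe that
$$
|\Pi(j+i\omega)|=\prod_{\alpha,l}\prod_{u=-j}^{j-1}\frac{|x_{\alpha,l}+u+i\omega|}{x_{\alpha,l}}.
$$
Every factor increases with $|\omega|$. The two factors with $\alpha=d/2$, $l=1$ and $u\in\{-1,0\}$ show that $|\Pi(j+i\omega)|\ge\Pi(j)(1+\omega^2/d^2)$. Pairing $u$ with $-u$ gives $\Pi(j)=1+O(j/d+j^3/d^2)\to1$.

For (iv), write $\alpha=yd+O(1)$, where $y=1/2$ or $y=r-1/2$. Take the $d$-th root of the factor indexed by $\alpha$ in $\vartheta$ or $\vartheta_*$, and divide by $d^y$. The limits as $n\to\infty$ are, respectively,
$$
\Big(\frac{y+J}e\Big)^{y+J}\frac{\Gamma(y+\frac12)}{\Gamma(y+J+\frac12)}
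\qquad\text{and}\qquad
\frac{(y+J+\frac12)^{y+J}}{e^{y+J+1/2}}\frac{\Gamma(y+\frac12)}{\Gamma(y+J+\frac12)}.
$$
Both tend to $\Gamma(y+\frac12)/\sqrt{2\pi}$ as $J\to\infty$.

If $r<\infty$, then $N^2\nu(0)=\Gamma(d)\Gamma(b)\Gamma(c)$, whose $2d$-th root is asymptotic to $(d/e)^r\sqrt{r^r(r-1)^{r-1}}$. If $r=\infty$, then $N^2\nu(0)=\Gamma(d)$, whose $2d$-th root is asymptotic to $\sqrt{d/e}$. In each case the powers of $d$ cancel and the limit is $\rho_r$. ∎

### 3.2 The exact rate and some examples

**Theorem 3.1.** *Consider the structural model, and fix $r\in\{2,3,\dots,\infty\}$ and $0<\eta<\rho_r$. The following hold for all sufficiently large $n$.*

(i) *Every $\hat\beta_f$ that dominates $\hat\beta^{LS}$ satisfies $\|f\|\le1$ and, at every parameter point,*
$$
G(f)\le(\rho_r+\eta)^n\,s^{n/2-\sqrt n}.
$$

(ii) *There is an $f$, depending only on $n$, $r$ and $\eta$, such that at every parameter point*
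$$
G(f)\ge(\rho_r-\eta)^n\,(1-s)\,s^{n/2}.
$$

Taking $s=1-1/n$ in (ii) shows that $(G_n^S)^{1/n}\to\rho_r$. At a fixed parameter point, the best gain of a dominating member of (2.1) is $\{\rho_r\sqrt s+o(1)\}^n$. By letting $\eta$ decrease slowly with $n$, we obtain one sequence of estimators that attains this rate at all parameter points.

**Proof of (i).** Take $h=d/2-1$ and $j=\lceil\sqrt d\,\rceil$. Put $H(s)=sL(s)$ for all $s>0$, and
$$
D^2=\int_0^\infty H(s)^2\frac{ds}s=\int_0^\infty sL(s)^2ds.
$$
By Lemma 2.2, $sL^2$ is bounded on $(0,1]$ and $\|f\|<\infty$. Hence $s^hH=s^{d/2}L\in L^2(ds/s)$, and $D<\infty$. The monotonicity of $sL^2$ gives $D^2\ge L(1/2)^2/4$, so that
$$
\|f\|^2\le8D\tag{3.1}
$$
by (2.4). We may assume that $D>0$.

For $0\le x\le h$, let
$$
I(x)=\frac1{2\pi}\int|\Pi(x+i\omega)\hat H(x+i\omega)|^2d\omega .
$$
Since $\hat H(z)=\hat L(1+z)$, Lemma 3.1(i) and (2.7) give
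$$
I(0)=D^2,\qquad I(h)\le\vartheta^2\|f\|^2\le8\vartheta^2D.\tag{3.2}
$$
We also have the three lines inequality
$$
I(j)\le I(0)^{1-j/h}I(h)^{j/h}.\tag{3.3}
$$
Indeed, for $\epsilon>0$ the function $e^{\epsilon z^2}\Pi(z)\hat H(z)$ belongs to the Hardy space $H^2$ of the strip. By the Paley–Wiener theorem it is a Mellin transform. Plancherel's theorem and Hölder's inequality give the analogue of (3.3) for this function, and we let $\epsilon\downarrow0$.

Both $s^{2j}$ and $sL^2$ are nondecreasing on $(0,1)$. Chebyshev's integral inequality on this interval, the bound $s^{2j}\ge1$ on $(1,\infty)$, and Lemma 3.1(iii) yield
$$
I(j)\ge\frac14\int_0^\infty s^{2j}\,sL(s)^2ds\ge\frac{D^2}{8j+4}.
$$
Together with (3.2) and (3.3), this gives $D^2\le(8j+4)^{h/j}\,8\vartheta^2D$. Since $(h/j)\log(8j+4)=o(n)$, we conclude that
$$
D\le e^{o(n)}\vartheta^2,\qquad I(j)^{1/2}\le e^{o(n)}\vartheta^2,\tag{3.4}
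$$
uniformly in $f$.

Mellin inversion, the Cauchy–Schwarz inequality and Lemma 3.1(iii) now show that
$$
|L(s)|+s|L'(s)|\le\frac{s^{-j-1}}{2\pi}\int(j+2+|\omega|)|\hat H(j+i\omega)|\,d\omega\le Cd^{3/2}s^{-j-1}I(j)^{1/2}.
$$
By (2.4) and (3.4), $G(f)\le e^{o(n)}\vartheta^2s^{d-j-1}$. Here $2d=n-3$, and $d-j-1\ge n/2-\sqrt n$ for large $n$. Choosing $J$ large in Lemma 3.1(iv) proves the bound on $G(f)$. Finally, $\|f\|\le1$ follows from (3.1), (3.4) and $\rho_r<1$. ∎

**Proof of (ii).** Take $h=d/2$ and fix $\epsilon>0$. Let $\chi$ be a smooth function equal to $1$ on $(0,1]$ and to $0$ on $[e^\epsilon,\infty)$. Put $g(s)=s^{-1/4}\chi(s)$. Its Mellin transform continues meromorphically as
$$
\hat g(z)=-\frac1{z-1/4}\int_1^{e^\epsilon}\chi'(s)s^{z-1/4}ds.
$$
The only pole is at $1/4$, with residue $1$. Repeated integration by parts gives, for every $M$,
$$
|\hat g(z)|\le C_Me^{\epsilon\operatorname{Re}z}(1+|z|)^{-M}\qquad(\operatorname{Re}z\ge0,\ |z-\tfrac14|\ge\tfrac14).\tag{3.5}
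$$
Define $f_0$ by (2.8) with
$$
\Phi(z)=\hat g(z)K(z)/\hat\nu(z).
$$
For fixed $n$, Stirling's formula shows that $K/\hat\nu$ grows at most polynomially on $h-1\le\operatorname{Re}z\le h$. Thus Lemma 2.4 applies.

We first bound the size of $f_0$. On $\operatorname{Re}z=h$, the modulus of $K/\hat\nu$ equals $1/\{\sqrt{\nu(0)}\,\vartheta_*\}$. Replacing $z$ by $z-1$ multiplies or divides $K/\hat\nu$ by a bounded number of factors, each of modulus between $1$ and $C(d+|z|)$. Hence (3.5) gives
$$
\|f_0\|^2+\|tf_0\|^2\le d^Ce^{\epsilon d}\vartheta_*^{-2}.
$$
Let $L=L_{f_0}$ and $Q=L_{f_0^2}$. We have $Q\le\|f_0\|^2$. Since $|\nu'|\le Cd\,\nu(0)$, we also have $|Q'|\le Cd\|f_0\|\|tf_0\|$. Therefore
$$
Q+2|Q'|\le A:=d^Ce^{\epsilon d}\vartheta_*^{-2}.\tag{3.6}
$$

Next we show that $L$ is close to $s^{-1/4}$ on $(0,1]$. By (2.7), $\hat L=\hat gK$ on $\operatorname{Re}z=h$. Moving the inversion contour to the imaginary axis gives
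$$
L(s)=K(\tfrac14)s^{-1/4}+\frac1{2\pi}\int\hat g(i\omega)K(i\omega)s^{-i\omega}d\omega.
$$
The same formula with $K\equiv1$ represents $g$, so in that case the integral vanishes for $s\le1$. It follows that $L(s)=K(\frac14)s^{-1/4}+e(s)$ on $(0,1]$, where
$$
|e(s)|+s|e'(s)|\le\frac1{2\pi}\int(1+|\omega|)|\hat g(i\omega)|\,|K(i\omega)-1|\,d\omega.
$$
The right side tends to zero by Lemma 3.1(ii) and dominated convergence. Also $K(\frac14)\to1$. Consequently, for large $n$ and all $s\in(0,1]$,
$$
2L\ge\tfrac12,\qquad 2L+4sL'=K(\tfrac14)s^{-1/4}+2e+4se'\ge\tfrac12.\tag{3.7}
$$

Now put $f=f_0/(4A)$. By (3.6) and (3.7), both expressions in braces in (2.2), evaluated for $f$, are at least $1/(16A)$. Since $R_i(0)\le s$,
$$
G(f)\ge\frac{(1-s)s^d}{32dA}.
$$
The assertion follows from Lemma 3.1(iv) by choosing $J$ large and $\epsilon$ small. ∎

**Example 3.1.** Suppose that $\hat\beta_f$ dominates $\hat\beta^{LS}$ and is a shrinkage rule, meaning that $|1-f|\le1$. Every improvement on $\hat\beta^{LS}$ supplied by Theorem 4.1 of Tsukuma (2018) is of this type.

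Lemma 2.2 gives $L(1)+2L'(1)\ge0$. By (2.3), this says that $E_0[f/W]\ge E_0[f]$, where $E_0$ refers to $\xi=0$ and $\sigma=1$. As $0\le f\le2$,
$$
L(1)=2dE_0[f/W]\le2dE_0[f\,(2/W-1)]\le4\Pr(\chi^2_{p-2}<2)\le\frac4{\Gamma(p/2)}.
$$
Since $L'\le0$, formula (2.2) and Lemma 2.2 give
$$
G(f)\le2s^dL(s)\le\frac{8s^{d-1/2}}{\Gamma(p/2)}.\tag{3.8}
$$
Shrinkage therefore gains at most $n^{-n/2}e^{O(n)}$. The use of the constraint at zero signal parallels the proof of Proposition 2 of Andrews and Mikusheva (2026). □

**Example 3.2.** A bound with a weaker exponent holds for every $n\ge4$. Let $r<\infty$, and put
$$
\varpi=\frac1{\nu(0)}\int_0^\infty t^{d-1}\nu(t)^2dt=\frac{B(d,d+2b)}{B(d,b)}.
$$
By the Cauchy–Schwarz inequality and $t|\nu'(t)|\le c\nu(t)$, both $|L(s)|$ and $s|L'(s)|/c$ are at most $\|f\|\varpi^{1/2}s^{-d/2}$. For a dominating estimator, Lemma 2.2 gives $\|f\|^2\le4\sqrt2L(1)$, so $\|f\|\le4\sqrt2\,\varpi^{1/2}$. By (2.4),
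$$
G_n^S\le8\sqrt2\,(p+m-1)\,\varpi .
$$
For $r=2$, the right side is below $6\times10^{-3}$ when $n=30$ and below $2\times10^{-15}$ when $n=100$. □

## 4 MSE reduction in the functional model

### 4.1 Preliminaries

A structural risk is an average of functional risks. The next lemma shows that, for a dominating estimator, this averaging cannot conceal a large gain.

**Lemma 4.1.** *Let $n\ge31$. Suppose that $\hat\beta_f$ dominates $\hat\beta^{LS}$ in the functional model, that $\|f\|\le1$, and that $G(f)\le\epsilon s^3$ throughout the structural model. Then $G(f)\le Cn^6(\epsilon+e^{-n^2})$ throughout the functional model.*

**Proof.** Fix $\lambda>0$ and put $s=a/(a+\lambda)$. By the hypothesis and $R_i(0)\le s$,
$$
E[\Delta_i^F(\lambda V_a/a)]=\Delta_i^S(s)\le\epsilon s^4\qquad(i=0,1).
$$
For $0\le x\le1$, define
$$
H_i(x)=(1+x/a)^{-i}\Delta_i^F\big(\lambda(1+x/a)\big)\ge0.
$$
The density of $V_a$ is at least $1/(C\sqrt a)$ on $[a,a+1]$. Hence $\int_0^1H_i\le C\sqrt a\,\epsilon s^4$.

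By Lemma 2.3, $H_i(x)$ is a Poisson mixture, with mean $\lambda(1+x/a)$, of coefficients that are free of $x$ and bounded by $10(1+\lambda)$. Differentiation with respect to the mean replaces the coefficients by their differences. Thus
$$
|H_i^{(M)}|\le10(1+\lambda)(2\lambda/a)^M.
$$
Take $M=\lceil n^2+\lambda\rceil$. Since $a\ge2e^2$, the Taylor polynomial of degree $M-1$ at zero differs from $H_i$ by at most $10(1+\lambda)e^{-M}$ on $[0,1]$.

Every polynomial $u$ of degree less than $M$ satisfies $|u(0)|\le M^2\int_0^1|u|$. This follows by expanding $u$ in shifted Legendre polynomials, which are bounded by one. Hence
$$
\Delta_i^F(\lambda)=H_i(0)\le CM^2\{\sqrt a\,\epsilon s^4+(1+\lambda)e^{-n^2-\lambda}\}.
$$

In the functional model, $R_0(0)=\sum_kP_\lambda(k)/(2d+2k)$. Also $R_1(0)$ is at least the square of the relative bias, which equals $\sum_kP_\lambda(k)\,d/(d+k)$ (Tsukuma (2018, Lemma 3.1)). Jensen's inequality gives
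$$
R_0(0)\ge\frac1{2(d+\lambda)}\ge\frac{s^2}n,\qquad R_1(0)\ge\Big(\frac d{d+\lambda}\Big)^2\ge\frac{s^2}n.
$$
The result follows from $M\le Cn^2/s$ and $1/s\le1+\lambda$. ∎

### 4.2 Bounds on the rate

**Theorem 4.1.** *In the functional model, for each $r\in\{2,3,\dots,\infty\}$,*
$$
\frac1{\sqrt{12}}\le\liminf_{n\to\infty}(G_n^F)^{1/n}\le\limsup_{n\to\infty}(G_n^F)^{1/n}\le\rho_r .
$$
*For large $n$, every dominating $\hat\beta_f$ with $|1-f|\le1$ has gain at most $Cn^6/\Gamma(p/2)$ at every parameter point.*

**Proof.** The two upper bounds follow from Lemma 4.1, combined with Theorem 3.1(i) and (3.8).

For the lower bound, it suffices to construct an estimator when $S$ has $2d=p-2$ degrees of freedom. To see this, let $B\sim{\rm Beta}(d,b-d)$ if $r<\infty$, and $B=V_d$ if $r=\infty$, independently of the data. Then $T/B=W/S_*$, where $S_*\sim\sigma^2\chi^2_{2d}$ is independent of $(Z,U)$. Averaging $f(T/B)$ over $B$ gives a member of (2.1), and by Jensen's inequality it does not increase the MSE.

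Assume therefore that $b=d$, so that $\nu(t)=(1+t)^{-2d}/B(d,d)$ and $\nu(0)\le C\sqrt d\,4^d$. Fix $\zeta>3$, and define $f_0$ by (2.8) with
$$
\Phi(z)=\frac{\zeta^z}{z-1/4}\cdot\frac{\Gamma(d+z)\Gamma(d-z)}{\Gamma(z)\Gamma(2d-z)}.
$$
The gamma quotient is bounded on the strip of Lemma 2.4 and has modulus one on $\operatorname{Re}z=d/2$. Replacing $z$ by $z-1$ on this line multiplies it by
$$
\frac{(d-z)(z-1)}{(d+z-1)(2d-z)},
$$
which has modulus at most one. Hence $\|f_0\|^2+\|tf_0\|^2\le C\sqrt d\,(4\zeta)^d$. By (2.6), the coefficients belonging to $f_0$ satisfy
$$
q_k\le\frac A{(k+1)^2},\qquad A=Cd^{5/2}(4\zeta)^d.\tag{4.1}
$$

We next identify $L=L_{f_0}$. Let $Y=\zeta V_d/V_d'$, where $V_d'$ is an independent copy of $V_d$. By (2.7), $\hat L(z)=E[Y^z]/(z-1/4)$. Therefore
$$
L(s)=s^{-1/4}E[Y^{1/4}1_{\{Y>s\}}]=\mu s^{-1/4}-e(s),
$$
where $\mu=E[Y^{1/4}]\ge\zeta^{1/4}>1$ by Jensen's inequality, and
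$$
e(s)=\int_0^1u^{-3/4}\,\Xi(su)\,du,\qquad \Xi(y)=\frac1{B(d,d)}\Big\{\frac{\zeta y}{(\zeta+y)^2}\Big\}^d .
$$

On the complex disc $|1-y|<1$ we have $|y|^2<2\operatorname{Re}y$. Thus
$$
|\zeta+y|^2\ge\zeta^2+(\zeta+1)|y|^2\ge2\zeta\sqrt{\zeta+1}\,|y|.
$$
It follows that $\Xi$, $\Xi'$ and $\Xi''$ are bounded on the disc by $Cd^{5/2}(2/\sqrt{\zeta+1})^d$. This tends to zero because $\zeta>3$. Since $su$ stays in the disc for $0<u\le1$, the same bound holds for $e$, $e'$ and $e''$. Cauchy's estimates then give, uniformly in $k$,
$$
\ell_k=\mu m_k+\frac{o(1)}{(k+1)^2},\qquad m_k=\frac{(1/4)_k}{k!}\ge\frac1{4(k+1)}.
$$
As $(2k+1)m_k-2(k+1)m_{k+1}=m_k/2$, we obtain for large $n$ and all $k\ge0$
$$
2\ell_k\ge\frac1{10(k+1)},\qquad(2k+1)\ell_k-2(k+1)\ell_{k+1}\ge\frac1{10(k+1)}.\tag{4.2}
$$

Put $f=f_0/(20A)$. By (4.1) and (4.2), both expressions in braces in (2.5), evaluated for $f$, are at least $1/\{400A(k+1)\}$. Thus $\hat\beta_f$ has a strictly smaller MSE than $\hat\beta^{LS}$ at every parameter point.

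For $\beta=0$ and $\lambda\downarrow0$, we have $R_0(0)\to w_0$. The limiting gain is then at least $1/(400A)$. Hence $\liminf(G_n^F)^{1/n}\ge(4\zeta)^{-1/2}$, and we let $\zeta\downarrow3$. ∎

## 5 Remarks

(i) In the structural model, the bound on the gain in Theorem 3.1(i), with the constant $\rho_\infty$, extends to every dominating estimator of the form $g(U,S)^tZ$. Fix $\sigma$, and replace $g(u,S)$ by the average of $O^tg(Ou,S)$ over $S$ and over uniformly distributed orthogonal matrices $O$. By convexity, the MSE does not increase at any $(\beta,\tau,\sigma_\xi)$. The average is a multiple of $u$ with a coefficient depending only on $\|u\|$, so the new estimator belongs to (2.1) with $r=\infty$. For a known variance, $\sqrt{e/(2\pi)}$ is therefore the exact constant among all estimators of this form.

(ii) The two risk components were separated by varying $\beta$ alone. All results consequently remain valid when $\tau^2/\sigma^2$ is known. This includes the calibration model with $\tau^2=\sigma^2$.

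(iii) Consider the normal instrumental variables model with $p$ instruments, a constant effect and known homoskedastic covariance. After the reduced form is orthogonalized against the first stage and the slope is shifted by a known constant, this is the functional model with $r=\infty$. Two-stage least squares becomes $\hat\beta^{LS}$, so Theorem 4.1 applies to it. We do not claim that our estimator dominates in the larger heterogeneous effects model of Andrews and Mikusheva (2026).

(iv) The number $\sqrt{e/(2\pi)}$ is also the exponential base of the Cohn–Elkies bound for sphere packing. This was conjectured by Afkhami-Jeddi et al. (2020) and proved by OpenAI (2026); see also Salmon (2026). The idea of extracting a sharp exponent from Mellin transforms on a strip appears earlier in that proof. No result from it is used here, and we know of no reduction between the two problems.

(v) The constructed estimators establish the rates, and their gains are too small to recommend them in practice. Two questions remain open here. One is the exact constant in the functional model, where Theorem 4.1 gives a range of about $0.289$ to $0.588$ for $r=2$. The other is the exact rate for estimators that are nonlinear in $Z$.
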